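\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\bf A short proof of the optimal investment and reinsurance policies for the
Cram\'er-Lundberg model under monotone mean-variance preference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the theorem of Li, Guo and Tian on optimal
investment and reinsurance under the monotone mean-variance (MMV) criterion. We write down one
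positive martingale $Z$. By the It\^o isometry, $Z(T)$ is orthogonal to the gain of every
strategy. By the product rule, one admissible strategy has terminal wealth $c-Z(T)/\theta$, where
$c$ is a constant and $\theta$ is the risk aversion. Completing a square then gives the Nash
equilibrium, the optimal strategy and the value function under the original hypotheses. The proof
uses no dynamic programming, no martingale representation theorem and no prior solution of the
classical mean-variance problem. Uniqueness of the optimal strategy and the efficient frontier
follow in a few lines.
\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of \cite{markowitz} ranks an uncertain prospect $X$ by
\[
U_\theta(X)=\E X-\frac{\theta}{2}\Var X ,
\]
where $\theta>0$ is the risk aversion and moments are taken under the real-world probability
$P$. It was carried to continuous time by \cite{zhouli} through linear-quadratic control, and to
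reinsurance by \cite{bauerle}. Since $U_\theta$ may prefer a smaller prospect to a larger one,
\cite{mmrt} replaced it by the monotone mean-variance (MMV) preference
\begin{equation}\label{mmv}
V_\theta(X)=\inf_{Q}\bigg\{\E^Q X+\frac1{2\theta}
\bigg(\E\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]-1\bigg)\bigg\},
\end{equation}
the infimum being over all probabilities $Q\ll P$ with square-integrable density. For continuous
prices the two criteria select the same portfolio; see \cite{tz} and \cite{strubli}.

\cite{lgt} solved the MMV problem for an insurer whose claims follow the Cram\'er-Lundberg model,
so that its wealth jumps. Their main result (Theorems 4.2 and 4.3 there) gives the Nash
equilibrium of the associated game, the optimal strategy and the value function. They represent
every density in \eqref{mmv} by a controlled stochastic differential equation (SDE), solve a
Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation, and verify the solution by localization.

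Other routes to results of this kind are known. \cite{shixu} allow random coefficients and cone
constraints, for bounded claims and a class of equivalent measures; they solve a backward SDE with
jumps and then verify a saddle point. \cite{cerny} shows by convex duality that the MV and MMV
values agree exactly when the variance-optimal martingale measure is nonnegative, and \cite{crs}
treat general independent returns by maximizing a local utility. The shortest argument we know,
and the closest to ours, is that of \citet[Theorem 2 and Section 3.5]{llp24}. They take the
optimal MV wealth $X^*$, check that $1-\theta(X^*-\E X^*)$ is a nonnegative pricing density, and
insert it in \eqref{mmv}. The MV solution is an input to that argument. It is obtained from
auxiliary quadratic problems and the duality results of \cite{xiayan} or, in their example with
jumps, quoted from a dynamic programming solution.

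The present proof is simpler in the following respects.
\begin{itemize}
\item No auxiliary control problem is solved, whether through an HJBI equation, a backward SDE or
the MV problem. The optimal strategy is read off from one application of the product rule, and
the classical MV frontier comes out as a consequence.
\item A competing measure enters only as a random variable inside a square. All the measures in
\eqref{mmv} are therefore handled at once, including those whose density can vanish, and none of
them has to be represented by an SDE.
\item All calculations are made under $P$, without Girsanov's theorem or stopping times. The
stochastic calculus needed is the It\^o isometry, the formula for the stochastic exponential, and
the product rule with a deterministic factor. Two moments of the claim sizes suffice.
\end{itemize}

The ingredients are not ours. Replicating a function of a pricing density is the martingale
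method of \cite{pliska} and \cite{coxhuang}, and we bound $V_\theta$ from above as \cite{llp24}
do. Our process $Z$ is the density of the minimal martingale measure; that this density can be
replicated when the mean-variance tradeoff is deterministic goes back to \cite{schweizer}. Identity
\eqref{conserved} below is Lemma 4.2 of \cite{lgt} and equation (4.7) of \cite{shixu}, who reach
it after solving their HJBI equation and backward SDE. Our contribution is to show that this
identity can be proved first, from nothing, and that together with one use of the isometry it
gives the whole theorem. None of the results just cited is assumed.

Section 2 describes the criterion and the markets, and Section 3 constructs $Z$. The main theorem
is proved in Section 4. Section 5 derives the efficient frontier and Section 6 concludes. The
appendix, which the main proof does not use, recovers the HJBI equation and the feedback version
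of the equilibrium.

\section{Model setup}

\subsection{Monotone mean-variance criterion}

Fix $\theta>0$, an initial time $s\in[0,T)$, an initial wealth $x\in\mathbb R$ and a number
$y>0$. The set $\mathcal A$ of admissible strategies and the wealth $X^a$ are defined in the next
subsection. Put
\[
\mathcal Y_y=\{Y\in L^2(P):\ Y\ge0,\ \E Y=y\},\qquad
J(a,Y)=\E\Big[X^a(T)\,Y+\frac{Y^2}{2\theta}\Big].
\]

\begin{problem}{\bf (MMV$_\theta$)}
Maximize $I_\theta(a)=\inf_{Y\in\mathcal Y_y}J(a,Y)-\frac1{2\theta}$ over $a\in\mathcal A$, and
find the value $\Phi_\theta=\sup_{a}I_\theta(a)$.
\end{problem}

The set $\mathcal Y_1$ consists exactly of the densities in \eqref{mmv}, so
$I_\theta(a)=V_\theta(X^a(T))$ when $y=1$. We keep $y$ general because \cite{lgt} do.

\begin{problem}{\bf (G)}
Find a Nash equilibrium of the zero-sum game with payoff $J$, that is, a pair
$(a^*,Y^*)\in\mathcal A\times\mathcal Y_y$ with
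\[
J(a,Y^*)\le J(a^*,Y^*)\le J(a^*,Y)\qquad\text{for all }a\in\mathcal A,\ Y\in\mathcal Y_y .
\]
\end{problem}

\subsection{Financial market and insurance market}

Let $W$ be a Brownian motion. Let $N$ be an independent Poisson random measure with intensity
$dt\,v(dz)$, the claim sizes $z$ lying in $K\subset(0,\infty)$, and let
$\widetilde N=N-dt\,v(dz)$. The filtration is the completed one generated by $W$ and $N$. The
aggregate claims are $C(t)=\int_0^t\int_K z\,N(d\tau,dz)$, and we set
\[
\mu_0=\int_K z\,v(dz),\qquad \sigma_0^2=\int_K z^2\,v(dz).
\]
A bond earns interest at rate $r(t)$, and a stock driven by $W$ has drift $\mu(t)$ and volatility
$\sigma(t)$. The insurer charges the safety loading $\kappa$ and the reinsurer charges $\kappa_r$.

\begin{assumption}\label{ass}
The functions $r,\mu,\sigma$ are deterministic, measurable, positive and bounded, with $\mu>r$ and
$\inf\sigma>0$. Moreover $0<\kappa\le\kappa_r$, and $\mu_0,\sigma_0\in(0,\infty)$.
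\end{assumption}

An insurer who holds the amount $\pi$ in the stock and has retention level $u$ has wealth given by
$X^a(s)=x$ and
\begin{equation}\label{wealth}
dX^a=\big[rX^a+\pi(\mu-r)+\mu_0\kappa_r u+\mu_0(\kappa-\kappa_r)\big]dt
+\pi\sigma\,dW-u\int_K z\,\widetilde N(dt,dz).
\end{equation}

\begin{definition}
A strategy $a=(\pi,u)$ belongs to $\mathcal A$ if it is predictable, $u\ge0$, and
$\E\int_s^T(\pi^2+u^2)\,dt<\infty$.
\end{definition}

Allowing Brownian integrands such as $\pi$ to be only measurable and adapted changes nothing,
since they then agree $dt\otimes dP$-a.e.\ with predictable ones. We use the abbreviations
\begin{gather*}
\beta(t)=\frac{\mu(t)-r(t)}{\sigma(t)},\qquad \gamma=\frac{\mu_0\kappa_r}{\sigma_0^2},\qquad
\rho(t)=\beta(t)^2+\gamma^2\sigma_0^2,\\
\Lambda(t)=e^{\int_t^T r},\qquad \Gamma(t)=e^{\int_t^T\rho},\qquad
m(t,x)=\Lambda(t)x+\mu_0(\kappa-\kappa_r)\int_t^T\Lambda(\tau)\,d\tau .
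\end{gather*}
Thus $m(t,x)$ is the terminal wealth reached from $(t,x)$ by the riskless strategy $(0,0)$.

\section{Auxiliary SDE}

We treat the two sources of noise together. For pairs $h=(h_1,h_2(z))$ and $k=(k_1,k_2(z))$ in
$\mathbb R\times L^2(v)$, write
\[
\langle h,k\rangle=h_1k_1+\int_K h_2k_2\,dv,\qquad |h|^2=\langle h,h\rangle,\qquad
h\cdot dM=h_1\,dW+\int_K h_2(z)\,\widetilde N(dt,dz).
\]
Let $\mathcal H$ be the space of predictable pairs with $\E\int_s^T|h|^2dt<\infty$. The It\^o
isometry \citep[Section 4.2]{applebaum} says that, for $h,k\in\mathcal H$, the integrals against
$M$ are square-integrable martingales and
\begin{equation}\label{isometry}
\E\Big[\int_s^T h\cdot dM\int_s^T k\cdot dM\Big]=\E\int_s^T\langle h,k\rangle\,dt .
\end{equation}

Define
\[
\hat b=(-\beta,\ \gamma z),\qquad h^a=\Lambda\,(\sigma\pi,\ -uz),\qquad
G^h(t)=\int_s^t h\cdot dM-\int_s^t\langle h,\hat b\rangle\,d\tau .
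\]
Then $|\hat b|^2=\rho$ is bounded, so the gain $G^h(t)$ is square-integrable for every
$h\in\mathcal H$. For $a\in\mathcal A$ we have $h^a\in\mathcal H$ and
$-\langle h^a,\hat b\rangle=\Lambda[\pi(\mu-r)+\mu_0\kappa_r u]$. Multiplying \eqref{wealth} by the
integrating factor $\Lambda$ therefore gives
\begin{equation}\label{gain}
m(t,X^a(t))=m(s,x)+G^{h^a}(t).
\end{equation}
At $t=T$ the left side is $X^a(T)$.

In the differential game of \cite{lgt}, the market controls the equation
\begin{equation}\label{sde}
dY(t)=Y(t-)\,b(t)\cdot dM,\qquad Y(s)=y .
\end{equation}
Let $\mathcal B$ be the set of predictable $b=(p,q(z))$ with $\int_K q(t,z)N(\{t\},dz)\ge-1$ for
which \eqref{sde} has a unique solution $Y^b$ and this solution is a nonnegative square-integrable
martingale. Its mean is then $y$, so $Y^b(T)\in\mathcal Y_y$.

\begin{problem}{\bf (P$_{sxy}$)}
Find a Nash equilibrium and the value of the game in which $a\in\mathcal A$ maximizes and
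$b\in\mathcal B$ minimizes $J(a,Y^b(T))$.
\end{problem}

We have to solve \eqref{sde} for one control only.

\begin{lemma}\label{lemZ}
The control $\hat b$ belongs to $\mathcal B$. The process $Z=Y^{\hat b}$ is strictly positive, and
$\E Z(t)^2=y^2e^{\int_s^t\rho}$.
\end{lemma}

\begin{proof}
By the formula for the stochastic exponential \citep[Theorem II.37]{protter}, the unique solution
of \eqref{sde} with $b=\hat b$ is
\[
Z(t)=y\,\exp\Big(-\int_s^t\beta\,dW-\frac12\int_s^t\beta^2d\tau\Big)\;
e^{-\gamma\mu_0(t-s)}\prod_{s<\tau\le t}\big(1+\gamma\,\Delta C(\tau)\big).
\]
It is positive because claims are positive. The lognormal factor has second moment
$e^{\int_s^t\beta^2}$ and is independent of the product, for which
\[
\E\prod_{s<\tau\le t}\big(1+\gamma\,\Delta C(\tau)\big)^2
=\exp\Big((t-s)\int_K\big[(1+\gamma z)^2-1\big]v(dz)\Big)
=e^{(t-s)(2\gamma\mu_0+\gamma^2\sigma_0^2)}.
\]
(For finite $v$, condition on the number of claims. For infinite $v$, keep the claims larger than
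$1/n$ and use monotone convergence.) This gives $\E Z(t)^2$. Hence
$Z(\cdot-)\hat b\in\mathcal H$, and $Z$ is a square-integrable martingale.
\end{proof}

\section{Optimal strategies}

The following statement contains Theorems 4.2 and 4.3 of \cite{lgt}. Wealth is evaluated at $t-$
so that the retention level is predictable.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, let
\[
\phi(t,x,y)=y\,m(t,x)+\frac{\Gamma(t)y^2}{2\theta},\qquad
\hat a(t,y)=\frac{\Gamma(t)\,y}{\theta\Lambda(t)}
\Big(\frac{\mu(t)-r(t)}{\sigma(t)^2},\ \frac{\mu_0\kappa_r}{\sigma_0^2}\Big),\qquad
a^*(t)=\hat a(t,Z(t-)).
\]
\begin{itemize}
\item[(a)] The pairs $(a^*,Z(T))$ and $(a^*,\hat b)$ are Nash equilibria of Problems {\bf (G)} and
{\bf (P$_{sxy}$)} respectively. Both games have the value $\phi(s,x,y)$.
\item[(b)] The strategy $a^*$ is optimal for Problem {\bf (MMV$_\theta$)}, and
\begin{equation}\label{value}
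\Phi_\theta=xy\,e^{\int_s^T r}+\frac{y^2}{2\theta}e^{\int_s^T\rho}
+\mu_0(\kappa-\kappa_r)\,y\int_s^T e^{\int_\tau^T r}d\tau-\frac1{2\theta}.
\end{equation}
In terms of current wealth,
\begin{multline}\label{feedback}
a^*(t)=\Big(\frac{\mu(t)-r(t)}{\sigma(t)^2},\ \frac{\mu_0\kappa_r}{\sigma_0^2}\Big)
\Big\{x\,e^{\int_s^t r}+\mu_0(\kappa-\kappa_r)\int_s^t e^{\int_\tau^t r}d\tau\\
+\frac y\theta\,e^{\int_s^T\rho}\,e^{-\int_t^T r}-X^{a^*}(t-)\Big\}.
\end{multline}
\end{itemize}
\end{theorem}

Two lemmas prepare the proof. The first shows that every strategy does equally well against $Z$,
and the second that $a^*$ replicates $-Z(T)/\theta$ up to a constant.

\begin{lemma}\label{lemOrth}
$\E[Z(T)G^h(T)]=0$ for every $h\in\mathcal H$.
\end{lemma}

\begin{proof}
Since $Z(T)=y+\int_s^T Z(t-)\hat b\cdot dM$,
\[
\E\Big[Z(T)\int_s^T h\cdot dM\Big]=\E\int_s^T Z(t)\langle h,\hat b\rangle\,dt
=\E\Big[Z(T)\int_s^T\langle h,\hat b\rangle\,dt\Big].
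\]
The first equality is \eqref{isometry}. The second uses $Z(t)=\E[Z(T)\,|\,\mathcal F_t]$ and
Fubini's theorem, which applies because both factors are square-integrable.
\end{proof}

\begin{lemma}\label{lemRep}
The strategy $a^*$ is admissible and, with $c=m(s,x)+\Gamma(s)y/\theta$,
\begin{equation}\label{conserved}
m(t,X^{a^*}(t))+\frac{\Gamma(t)Z(t)}{\theta}=c,\qquad s\le t\le T .
\end{equation}
In particular, $X^{a^*}(T)=c-Z(T)/\theta$.
\end{lemma}

\begin{proof}
Each component of $a^*$ is $Z(t-)$ times a bounded positive function, so $a^*\in\mathcal A$ by
Lemma \ref{lemZ}. By definition $h^{a^*}=-\Gamma Z(\cdot-)\hat b/\theta$. Since
$d\Gamma=-|\hat b|^2\Gamma\,dt$, the product rule gives
\[
d(\Gamma Z)=\Gamma Z(t-)\big(\hat b\cdot dM-|\hat b|^2dt\big)=-\theta\,dG^{h^{a^*}} .
\]
Now integrate and use \eqref{gain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\phi=\phi(s,x,y)$ and recall that $\E Z(T)^2=\Gamma(s)y^2$. By \eqref{gain} and Lemma
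\ref{lemOrth}, every $a\in\mathcal A$ satisfies
\begin{equation}\label{flat}
J(a,Z(T))=y\,m(s,x)+\frac{\E Z(T)^2}{2\theta}=\phi .
\end{equation}
By Lemma \ref{lemRep}, every $Y\in\mathcal Y_y$ satisfies
\begin{equation}\label{square}
J(a^*,Y)=cy+\frac{\E[Y^2-2YZ(T)]}{2\theta}=\phi+\frac{\E\big[(Y-Z(T))^2\big]}{2\theta}.
\end{equation}
So $(a^*,Z(T))$ is a Nash equilibrium of {\bf (G)} with value $\phi$. Taking $Y=Y^b(T)$ in
\eqref{square} shows the same for $(a^*,\hat b)$ in {\bf (P$_{sxy}$)}. This proves (a).

By \eqref{flat}, $\inf_Y J(a,Y)\le\phi$ for every $a$, and by \eqref{square} equality holds for
$a^*$. Hence $a^*$ is optimal and $\Phi_\theta=\phi-\frac1{2\theta}$, which is \eqref{value}.
Finally, \eqref{conserved} lets us replace $\Gamma(t)Z(t-)/\theta$ by $c-m(t,X^{a^*}(t-))$ in the
definition of $a^*$, which gives \eqref{feedback}.
\end{proof}

\begin{remark}
The sign of the jumps was used only to get $Z>0$. This one fact makes both players admissible: it
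gives $Z(T)\in\mathcal Y_y$ and $u^*\ge0$. It also gives $\pi^*\ge0$, so a ban on short selling
would not affect the theorem.
\end{remark}

The same identities give a complement which is not stated in \cite{lgt}.

\begin{proposition}
Every optimal strategy for Problem {\bf (MMV$_\theta$)} equals $a^*$ $dt\otimes dP$-a.e.
\end{proposition}

\begin{proof}
Let $a$ be optimal, $g=h^a-h^{a^*}$ and $D=X^a(T)-X^{a^*}(T)=G^g(T)$. Then $\E[DZ(T)]=0$ by Lemma
\ref{lemOrth}. For $Y\in\mathcal Y_y$ and $0<\varepsilon<1$, optimality and \eqref{square} give
\[
\phi\le J\big(a,(1-\varepsilon)Z(T)+\varepsilon Y\big)=\phi+\varepsilon\,\E[DY]+O(\varepsilon^2).
\]
Thus $\E[DY]\ge0$ for all $Y\in\mathcal Y_y$, that is, $D\ge0$. As $Z(T)>0$, it follows that $D=0$.

For $B\in\mathcal F_t$, Lemma \ref{lemOrth} applied to $1_B1_{(t,T]}\,g$ now gives
$\E[1_BZ(t)G^g(t)]=0$. Hence $G^g\equiv0$. The martingale $\int g\cdot dM$ is then continuous and
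of finite variation, so it vanishes, and $g=0$ by \eqref{isometry}.
\end{proof}

\section{Efficient frontier}

Take $s=0$ and $y=1$. Let $m_0=m(0,x)$ be the riskless terminal wealth, and let $a^\theta$ be the
optimal strategy for the risk aversion $\theta$. The next result contains Theorem 5.1 of
\cite{lgt}. It also shows directly that the MMV frontier is the classical one, through the bound
of \cite{hj}.

\begin{theorem}
Every $a\in\mathcal A$ satisfies
\begin{equation}\label{frontier}
\Var X^a(T)\ \ge\ \frac{\big(\E X^a(T)-m_0\big)^2}{e^{\int_0^T\rho}-1}.
\end{equation}
Equality holds for $a^\theta$, whose expected terminal wealth
$m_0+(e^{\int_0^T\rho}-1)/\theta$ runs through $(m_0,\infty)$ as $\theta$ runs through
$(0,\infty)$. Among the strategies with $\E X^a(T)\le m_0$, the riskless strategy $(0,0)$, which
has variance zero, maximizes $I_\theta$.
\end{theorem}

\begin{proof}
Lemma \ref{lemOrth} gives $\E X^a(T)-m_0=-\Cov(X^a(T),Z(T))$, and
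$\Var Z(T)=e^{\int_0^T\rho}-1$. So \eqref{frontier} is the Cauchy-Schwarz inequality. The claims
about $a^\theta$ follow from $X^{a^\theta}(T)=c-Z(T)/\theta$. If $\E X^a(T)\le m_0$, the choice
$Q=P$ in \eqref{mmv} gives $V_\theta(X^a(T))\le m_0=V_\theta(m_0)$.
\end{proof}

\section{Conclusion}

The MMV investment and reinsurance problem for the Cram\'er-Lundberg model comes down to the two
identities \eqref{flat} and \eqref{square}. They hold because one positive random variable is both
orthogonal to all gains and replicable. Replication uses that $\rho$ is deterministic, and
positivity uses that claims can only lower wealth. We make no claim for random coefficients or for
large upward jumps, which are treated by \cite{shixu} and \cite{crs} respectively.

\begin{appendices}

\section{Feedback strategies and the HJBI equation}

The rule \eqref{feedback} does not involve the market's control. One may instead let the insurer
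react to the market by playing $\hat a(t,Y^b(t-))$. We check that the equilibrium persists under
this reading, and recover the HJBI solution in Theorem 4.1 of \cite{lgt}. For $a=(\pi,u)$ and
$b=(p,q)\in\mathbb R\times L^2(v)$, the generator of \eqref{wealth} and \eqref{sde} is
\begin{align*}
\mathcal L^{a,b}f={}&f_t+\big[rx+\pi(\mu-r)+\mu_0\kappa_r u+\mu_0(\kappa-\kappa_r)\big]f_x
+\tfrac12\pi^2\sigma^2f_{xx}+\pi\sigma yp\,f_{xy}+\tfrac12y^2p^2f_{yy}\\
&+\int_K\big[f(t,x-uz,y+yq(z))-f+uzf_x-yq(z)f_y\big]v(dz).
\end{align*}

\begin{proposition}
(a) For $b\in\mathcal B$, the strategy $a(t)=\hat a(t,Y^b(t-))$ is admissible and
$J(a,Y^b(T))\ge\phi(s,x,y)$. In view of \eqref{flat}, $(\hat a,\hat b)$ is therefore a Nash
equilibrium in feedback strategies.

(b) We have $\phi(T,x,y)=xy+y^2/(2\theta)$, and
$\mathcal L^{a,\hat b}\phi=0\le\mathcal L^{\hat a,b}\phi$ for all $a$ and $b$. This holds for
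almost every $t$, and for every $t$ if the coefficients are continuous.
\end{proposition}

\begin{proof}
Put
\[
H(t,y,a,b)=y\langle h^a,b-\hat b\rangle+\frac{\Gamma y^2}{2\theta}\big(|b|^2-|\hat b|^2\big).
\]
Then $H(t,y,a,\hat b)=0$. Since $h^{\hat a}=-\Gamma y\hat b/\theta$, we also have
$H(t,y,\hat a,b)=\frac{\Gamma y^2}{2\theta}|b-\hat b|^2\ge0$. Substituting $\phi$ in the generator
gives $\mathcal L^{a,b}\phi=H$, which proves (b).

For (a), write $Y=Y^b$. The strategy $a$ is admissible because $Y$ is nonnegative and bounded in
$L^2$. The expected quadratic variation of $Y$ is finite, which means that
$Y(\cdot-)b\in\mathcal H$. The computation of Lemma \ref{lemOrth}, with $Y$ in place of $Z$, gives
\[
\E[X^a(T)Y(T)]=y\,m(s,x)+\E\int_s^T Y\langle h^a,b-\hat b\rangle\,dt .
\]
By \eqref{isometry}, $\E Y(t)^2=y^2+\E\int_s^tY^2|b|^2d\tau$. Differentiating
$\Gamma(t)\E Y(t)^2$ therefore gives
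\[
\E Y(T)^2=\Gamma(s)y^2+\E\int_s^T\Gamma Y^2\big(|b|^2-|\hat b|^2\big)dt .
\]
Hence $J(a,Y(T))=\phi(s,x,y)+\E\int_s^TH(t,Y,a,b)\,dt\ge\phi(s,x,y)$.
\end{proof}

\end{appendices}

\end{document}
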